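\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lloc}{\mathbf{L^1_{loc}}}
\newcommand{\CL}{\mathbf{C^0}([0,T];\Lloc(\R))}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nn}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tv}{TV}

\begin{document}

\title{Control of a Class of Traffic Models in the Nonlocal-to-Local Limit: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Friedrich, Herty and Nocita on the convergence of optimal initial data in the \emph{nonlocal-to-local} limit. The speed is $\mathbf{C^2}$ with negative derivative, and the kernel is one-sided, Lipschitz on its half-line, and satisfies $\eta\le D\eta'$. One elementary inequality, used twice, shows that the densities converge in $\Lloc$, uniformly in time, whenever the initial data take values in $[0,u_{max}]$ and converge in $\Lloc$. No total variation or Ole\u{\i}nik estimate is needed. For continuous state costs and a lower semi-continuous control cost, minimizers then converge, up to a subsequence, on every compact set of controls. One of the two admissible sets in the original theorem is only relatively compact. There the limit costs no more than any admissible control, but an example shows that it can have infinite total variation.

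\medskip
\noindent\textbf{MSC 2020:} 35L65, 49J20.
\end{abstract}

\section{Introduction}

The purpose of this note is to give a direct proof that certain control problems for a scalar conservation law are limits of their nonlocal counterparts. The nonlocal state equation is the traffic model
\begin{equation}\label{eq:nonlocal}
\begin{cases}
\partial_t u_H+\partial_x\big(u_H\,v(u_H*\eta_H)\big)=0,\\
u_H(0,\cdot)=u_o,
\end{cases}
\qquad \eta_H(x)=\frac1H\,\eta\Big(\frac xH\Big),
\end{equation}
on $[0,T]\times\R$. The density takes values in $[0,u_{max}]$, the speed $v$ is $\mathbf{C^2}$ with $v'<0$, and $\eta$ is a Lipschitz probability density on $]-\infty,0]$ with $\eta\le D\eta'$. Letting $H\to0^+$ formally gives
\begin{equation}\label{eq:local}
\begin{cases}
\partial_t u+\partial_x f(u)=0,\\
u(0,\cdot)=u_o,
\end{cases}
\qquad f(u)=u\,v(u).
\end{equation}
The control is the initial datum, chosen in a set $\Uad$, and the costs to be minimized are
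\begin{equation}\label{eq:costs}
\G_H(u_o)=\mathcal J(u_H(T))+\mathcal K(u_H)+\mathcal I(u_o),\qquad
\G(u_o)=\mathcal J(u(T))+\mathcal K(u)+\mathcal I(u_o),
\end{equation}
where $u$ is the entropy solution to \eqref{eq:local}. In the $\Lloc$ topology, $\mathcal J$ and $\mathcal K$ are continuous and $\mathcal I$ is lower semi-continuous.

The main theorem of Friedrich, Herty and Nocita \cite[Theorem 3.7]{FHN} states that minimizers of $\G_{H}$ converge, along a subsequence, to a minimizer of $\G$. It covers two settings: (A) general $\eta$, with controls that are bounded away from zero and one-sided Lipschitz; (B) the exponential kernel, with controls of uniformly bounded variation. The difficulty is to show that the density itself converges strongly, also at the fixed time $T$, while the datum varies with $H$. In (A) their proof imports the Ole\u{\i}nik estimate of \cite{CCMS21}. In (B) it imports the total variation estimate of \cite{CCDKP} for $w_H=u_H*\eta_H$. Each case then needs a compactness argument in space and time and an identification of the limit as the entropy solution.

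Other approaches to the singular limit are known. Bressan and Shen \cite{BS} treat the exponential kernel as a relaxation system. Colombo, Crippa, Marconi and Spinolo \cite{CCMS23} show that strong limits of $w_H$ are entropy admissible. For convex kernels they also obtain a rate, by combining a total variation bound with Kuznetsov's method. De Nitti and Huang \cite{DHb} pass from $w_H$ to $u_H$ for convex kernels and integrable data. For integrable data and strictly monotone kernels, Coclite, De Nitti and Huang \cite[Theorem 1.2]{CDH} use compensated compactness to prove the space-time convergence of $w_H$, and of $u_H$ when the kernel is exponential. Keimer and Pflug \cite{KP} obtain weak-$*$ convergence for general monotone kernels through viscosity solutions. None of these statements gives the strong convergence of $u_H(T)$ in setting (A).

Our proof treats both settings at once and rests on the Kato-type inequality of Lemma~\ref{lem:kato}. Applied to $w_H-k$, with $k$ constant, it gives Kru\v{z}kov's inequalities with a flux error of order $\sqrt H$, so that $w_H$ can be compared directly with $u$. Applied to $u_H-w_H$, it shows that this difference is damped on the time scale $H$. This proves Theorem~\ref{thm:limit}, the singular limit for arbitrary convergent data with values in $[0,u_{max}]$. The density is never differentiated, no subsequence of states is extracted, and no limit has to be identified. The only results we import about the two equations are their well-posedness theorems.

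The convergence of minimizers, Theorem~\ref{thm:main}, then follows in a few lines. The original statement needs one correction. The set in (A) is not closed, and a limit of minimizers may have infinite total variation (Example~\ref{ex:A}). We prove that the limit always costs no more than any admissible control, and that the original conclusion holds exactly when the limit has finite variation. In (B) no correction is needed.

Several ingredients come from earlier work. The sign of the entropy production of $w_H$ was found in \cite{CCMS23}; see \cite{DHa} for related entropy inequalities, also at the discrete level. The idea of controlling the flux error by the entropy dissipation is that of \cite{CDH}, which is the work closest to our Step~1. Step~2 is the doubling of variables of Kru\v{z}kov and Kuznetsov \cite{Kr,Ku}, and Step~3 is in the spirit of the relaxation viewpoint of \cite{BS}. Our contribution is to derive everything from one inequality, to insert the dissipation bound directly into the doubling argument, and to estimate $u_H-w_H$ uniformly in time for all the kernels above.

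\section{General theory of the nonlocal and local problems}

We fix $T,u_{max}>0$ and assume throughout:
\begin{itemize}
\item[$\boldsymbol{(v)}$] $v\in\mathbf{C^2}([0,u_{max}])$ and $v'\le-\delta$ for some $\delta>0$.
\item[$\boldsymbol{(\eta)}$] $\eta\ge0$ has unit integral, vanishes on $]0,+\infty[$ and is Lipschitz on $]-\infty,0]$. For some $D>0$, $\eta\le D\eta'$ a.e.\ on $]-\infty,0[$.
\end{itemize}
These are the hypotheses of \cite{FHN}, without the conditions $v''\le0$ and $v(u_{max})=0$. The exponential kernel $e^x\chi_{]-\infty,0]}(x)$ satisfies $(\eta)$ with $D=1$. Initial data belong to
\[
\U\coloneqq\mathbf{L^\infty}(\R;[0,u_{max}]),\qquad\text{with the $\Lloc$ topology.}
\]

\begin{theorem}[{\cite[Proposition 2.1]{CCMS23}}]\label{thm:wp}
For $u_o\in\U$ and $H>0$, problem \eqref{eq:nonlocal} has a unique weak solution $u_H\in\CL$ with values in $[0,u_{max}]$.
\end{theorem}

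Set $\sigma\coloneqq\max|f'|$ and $q(a,k)\coloneqq\sgn(a-k)(f(a)-f(k))$, with $\sgn0=0$. The function $q$ is symmetric and Lipschitz, and $|q(a,k)|\le\sigma|a-k|$.

\begin{theorem}[{\cite{Kr}, \cite[Chapter VI]{Daf}}]\label{thm:kr}
For $u_o\in\U$ there is a unique $u\in\CL$ with values in $[0,u_{max}]$ such that $u(0)=u_o$ and, in the sense of distributions,
\begin{equation}\label{eq:kr}
\partial_t|u-k|+\partial_xq(u,k)\le0\qquad\text{for all }k\in[0,u_{max}].
\end{equation}
This is the entropy solution to \eqref{eq:local}. The map $u_o\mapsto u$ is continuous from $\U$ to $\CL$.
\end{theorem}

For uniformly bounded functions, convergence in $\Lloc(\R)$ is equivalent to convergence in the norm
\[
\nn h\coloneqq\int_\R|h|\,\varphi\dd x,\qquad\varphi(x)\coloneqq\tfrac12e^{-|x|}.
\]
Note that $\int\varphi=1$ and $|\varphi'|=\varphi$. We record two elementary properties of this norm.

First, $\int_{-\infty}^x\eta\le D\eta(x)$ for $x\le0$, and integrating in $x$ gives $\int|\xi|\eta(\xi)\dd\xi\le D$. Since $\int|\varphi(x+\xi)-\varphi(x)|\dd x\le|\xi|$, it follows that
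\begin{equation}\label{eq:mean}
\Big|\int_\R(h*\eta_H-h)\,\varphi\dd x\Big|\le DH\nn h_{\mathbf{L^\infty}}.
\end{equation}
Second, if the functions $h^n$ are uniformly bounded and converge to $h$ in $\CL$, then
\begin{equation}\label{eq:shift}
\sup_{t\in[0,T]}\nn{h^n(t,\cdot-\xi_n)-h^n(t)}\to0\qquad\text{whenever }\xi_n\to0.
\end{equation}
Indeed, translation by $\xi$ has norm at most $e^{|\xi|}$ on $\mathbf{L^1}(\varphi\dd x)$. As $\xi\to0$ it tends to the identity uniformly on compact sets, and $h([0,T])$ is compact.

\section{The control problem in the \emph{nonlocal-to-local} limit}

We begin with the inequality on which the proof rests. By $(\eta)$, the kernel $\eta_H$ increases from $0$ to $\eta_H(0)$ on $]-\infty,0]$ and then jumps back to $0$. Hence, for bounded $h$,
\begin{equation}\label{eq:A}
\A h(x)\coloneqq\partial_x(h*\eta_H)(x)=\int_x^{+\infty}\eta_H'(x-y)\big(h(y)-h(x)\big)\dd y .
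\end{equation}
On $]-\infty,0[$ the function $\eta_H'$ is integrable and satisfies $\eta_H'\ge\eta_H/(DH)$.

\begin{lemma}[Kato-type inequality]\label{lem:kato}
Let $W,z,h,g$ be bounded measurable functions on $[0,T]\times\R$, with $W$ Lipschitz and $h\sgn z=|h|$. If
\[
\partial_tz+\partial_x(Wz)=\A h+g
\]
in the sense of distributions, then, in the same sense,
\begin{equation}\label{eq:kato}
\partial_t|z|+\partial_x\big(W|z|-|h|*\eta_H\big)+\frac{|h|*\eta_H-(\sgn z)\,(h*\eta_H)}{DH}\le|g|.
\end{equation}
\end{lemma}

The name refers to the analogous inequality for the Laplacian \cite{Kato}.

\begin{proof}
Write $S=\sgn z$ and $F=\A h+g$. The flow $X(t,\xi)$ of $W$ is a bi-Lipschitz change of variables with $\partial_\xi X>0$. It turns the equation into $\partial_t\big(z(t,X)\partial_\xi X\big)=F(t,X)\partial_\xi X$. Applying the chain rule in $t$ and changing variables back, we get $\partial_t|z|+\partial_x(W|z|)=SF$.

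Now $S(x)h(x)=|h(x)|$ and $|h(y)|-S(x)h(y)\ge0$, so \eqref{eq:A} gives
\[
\A|h|-S\A h=\int_x^{+\infty}\eta_H'(x-y)\big(|h(y)|-S(x)h(y)\big)\dd y\ge\frac{|h|*\eta_H-S\,(h*\eta_H)}{DH}.\qedhere
\]
\end{proof}

\begin{theorem}[\emph{Nonlocal-to-local} limit with varying data]\label{thm:limit}
Assume $(v)$ and $(\eta)$. Let $H_n\to0^+$ and $u_o^n\to u_o$ in $\U$. Let $u^n$ solve \eqref{eq:nonlocal} with $H=H_n$ and datum $u_o^n$, and let $u$ be the entropy solution to \eqref{eq:local}. Then $u^n\to u$ in $\CL$.
\end{theorem}

This contains both cases of \cite[Theorem 3.2]{FHN}. Here the data may vanish and need not have bounded variation.

\begin{proof}
We drop the index $n$ and write
\[
H=H_n\le1,\qquad\rho=u^n,\qquad w=\rho*\eta_H,\qquad V=v(w).
\]
The time variable is omitted when it is fixed, and $C$ denotes constants that depend only on $v,\eta,D,u_{max},T$. Both $\rho$ and $w$ take values in $[0,u_{max}]$. By \eqref{eq:A}, and by convolving \eqref{eq:nonlocal} with $\eta_H$,
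\begin{equation}\label{eq:w}
\partial_xw=\A\rho,\qquad\partial_tw=-\A(\rho V).
\end{equation}
In particular $w$ and $V$ are Lipschitz for each $n$. By \eqref{eq:shift} and dominated convergence,
\begin{equation}\label{eq:init}
\nn{w(0)-u_o^n}\le\int_{-\infty}^0\eta(\xi)\nn{u_o^n(\cdot-H\xi)-u_o^n}\dd\xi\to0 .
\end{equation}
In the distributional inequalities below all functions are bounded, and those under $\partial_t$ belong to $\CL$. We may therefore test them, between any two times, with nonnegative functions in $\mathbf{W^{1,1}}(\R)$.

\medskip\noindent\textbf{Step 1: entropy inequalities for $w$.}
Fix $k\in[0,u_{max}]$. By \eqref{eq:w},
\[
\partial_t(w-k)+\partial_x\big(v(k)(w-k)\big)=\A h,\qquad h\coloneqq\rho\,\big(v(k)-V\big).
\]
Since $v$ is strictly decreasing, $\sgn(w-k)=\sgn(v(k)-V)$. Thus Lemma~\ref{lem:kato} applies, and moreover $q(w,k)=v(k)|w-k|-w|v(k)-V|$. Inequality \eqref{eq:kato} becomes
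\begin{equation}\label{eq:entropy}
\partial_t|w-k|+\partial_xq(w,k)+\frac{E_c}{DH}\le\partial_xR_c,\qquad c=v(k),
\end{equation}
where
\begin{align*}
R_c(x)&=\int_\R\eta_H(x-y)\rho(y)\Big(|c-V(y)|-|c-V(x)|\Big)\dd y,\\
E_c(x)&=\int_\R\eta_H(x-y)\rho(y)\Big(|c-V(y)|-\sgn\big(c-V(x)\big)\big(c-V(y)\big)\Big)\dd y\ \ge0 .
\end{align*}
For every $c$,
\[
|R_c(x)|\le r(x)\coloneqq\int_\R\eta_H(x-y)\rho(y)\,|V(y)-V(x)|\dd y\le C .
\]
Testing \eqref{eq:entropy} with $\varphi$ therefore gives $\int_0^T\nn{E_c}\dd t\le CH$.

The large bracket in $E_c$ equals $2|c-V(y)|$ when $c$ lies strictly between $V(x)$ and $V(y)$, and it vanishes for almost every other $c$. Its integral in $c$ is thus $|V(y)-V(x)|^2$. By the Cauchy--Schwarz inequality,
\[
r^2\le u_{max}\int_{v(u_{max})}^{v(0)}E_c\dd c .
\]
Hence $\int_0^T\nn{r^2}\dd t\le CH$, and so
\begin{equation}\label{eq:r}
\int_0^T\nn{r(t)}\dd t\le C\sqrt H .
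\end{equation}

\medskip\noindent\textbf{Step 2: $w$ converges to $u$.}
Let $\vartheta_\varepsilon$ be a standard mollifier supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1$. Set $\psi(x,y)=\varphi(x)\vartheta_\varepsilon(x-y)$ and
\[
\Phi(t,s)=\iint|w(t,x)-u(s,y)|\,\psi(x,y)\dd x\dd y .
\]
Let $P(t,s)$ and $Q(t,s)$ be the integrals of $q(w(t,x),u(s,y))$ against $\partial_x\psi$ and $\partial_y\psi$ respectively. The functions $\Phi,P,Q$ are continuous on $[0,T]^2$. Since $|\partial_x\psi+\partial_y\psi|=\psi$, we have $P+Q\le\sigma\Phi$.

Test \eqref{eq:entropy}, for $k=u(s,y)$, with $\psi(\cdot,y)$. Discard $E_c$ and integrate in $y$, using $|R_c|\le r$ and $\int|\partial_x\psi|\dd y\le C\varphi(x)/\varepsilon$. Likewise test \eqref{eq:kr}, for $k=w(t,x)$, with $\psi(x,\cdot)$ and integrate in $x$. For $t_1<t_2$ we obtain
\begin{align*}
\Phi(t_2,s)-\Phi(t_1,s)&\le\int_{t_1}^{t_2}\Big(P(\tau,s)+\frac C\varepsilon\nn{r(\tau)}\Big)\dd\tau,\\
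\Phi(t,t_2)-\Phi(t,t_1)&\le\int_{t_1}^{t_2}Q(t,\tau)\dd\tau .
\end{align*}
Add these inequalities with $s=t_1$ and $t=t_2$, sum over the intervals of a partition, and let its mesh tend to zero. With \eqref{eq:r}, this yields
\[
\Phi(t,t)\le\Phi(0,0)+\sigma\int_0^t\Phi(\tau,\tau)\dd\tau+\frac{C\sqrt H}\varepsilon,\qquad t\in[0,T].
\]
Moreover, $\Phi(t,t)$ differs from $\nn{w(t)-u(t)}$ by at most
\[
m(\varepsilon)\coloneqq\sup_{t\in[0,T],\ |\xi|\le\varepsilon}\nn{u(t,\cdot-\xi)-u(t)},
\]
which tends to $0$ with $\varepsilon$ by \eqref{eq:shift}. We choose $\varepsilon=H^{1/4}$. Gronwall's lemma and \eqref{eq:init} give
\begin{equation}\label{eq:wconv}
\sup_{t\in[0,T]}\nn{w(t)-u(t)}\le C\Big(\nn{w(0)-u_o}+m(H^{1/4})+H^{1/4}\Big)\to0 .
\end{equation}

\medskip\noindent\textbf{Step 3: $z\coloneqq\rho-w$ converges to $0$.}
The errors in this step are bounded by
\[
\omega(x)\coloneqq H\int_x^{+\infty}\eta_H'(x-y)\,|w(y)-w(x)|\dd y=\int_{-\infty}^0\eta'(\xi)\,|w(x-H\xi)-w(x)|\dd\xi .
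\]
By \eqref{eq:wconv}, \eqref{eq:shift} and dominated convergence, $\Omega\coloneqq\sup_t\nn{\omega(t)}\to0$.

Set $b(a)\coloneqq-a\,v'(a)\ge\delta a$, so that $f'=v-b$, and now take $h\coloneqq b(w)z$. By \eqref{eq:nonlocal} and \eqref{eq:w},
\[
\partial_tz+\partial_x(Vz)=\A(\rho V)-f'(w)\A\rho=\A h+g,
\]
where, since $\rho V-h=\rho f'(w)+w\,b(w)$,
\[
g(x)=\int_x^{+\infty}\eta_H'(x-y)\,\rho(y)\Big(f'(w(y))-f'(w(x))\Big)\dd y+\A\big(w\,b(w)\big)(x).
\]
Also, since $\int\eta_H(x-y)\big(\rho(y)-w(x)\big)\dd y=0$,
\[
(h*\eta_H)(x)=\int_\R\eta_H(x-y)\Big(b(w(y))\big(\rho(y)-w(y)\big)-b(w(x))\big(\rho(y)-w(x)\big)\Big)\dd y .
\]
The functions $f'$ and $b$ are Lipschitz, and $\eta_H\le DH\eta_H'$. Hence $H|g|+|h*\eta_H|\le C\omega$. We apply Lemma~\ref{lem:kato}, test with $\varphi$, and use \eqref{eq:mean} for $|h|$. In the sense of distributions on $]0,T[$, this gives
\begin{equation}\label{eq:damp}
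DH\,\frac{\mathrm d}{\mathrm dt}\nn z+\nn h\le C(H+\Omega).
\end{equation}

It remains to bound $\nn h$ from below. The negative part $z^-=\max\{w-\rho,0\}$ is at most $w$. Thus $|h|\ge\delta(z^-)^2$, and $\nn h\ge\delta\nn{z^-}^2$ by Jensen's inequality. By \eqref{eq:mean},
\[
\nn z=2\nn{z^-}+\int_\R z\,\varphi\dd x\le2\nn{z^-}+CH .
\]
Therefore $\nn z^2\le C(\nn h+H)$. By \eqref{eq:damp}, for $C$ large enough the continuous function $t\mapsto\nn{z(t)}$ is non-increasing on every interval where $\nn z^2>C(H+\Omega)$. Together with \eqref{eq:init}, this shows that
\[
\sup_{t\in[0,T]}\nn{z(t)}^2\le\max\big\{\nn{z(0)}^2,\ C(H+\Omega)\big\}\to0 .
\]
Since $u^n=w+z$, the theorem follows from \eqref{eq:wconv}.
\end{proof}

We turn to the costs \eqref{eq:costs}. Let $\Uad\subset\U$ be nonempty, and assume:
\begin{itemize}
\item[$\boldsymbol{(\mathcal J)}$] $\mathcal J:\Lloc(\R)\to[0,+\infty[$ is continuous;
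\item[$\boldsymbol{(\mathcal K)}$] $\mathcal K:\Lloc([0,T]\times\R)\to[0,+\infty[$ is continuous;
\item[$\boldsymbol{(\mathcal I)}$] $\mathcal I:\Lloc(\R)\to[0,+\infty]$ is lower semi-continuous, and finite on $\Uad$.
\end{itemize}
By Theorem~\ref{thm:kr}, $\G$ is then lower semi-continuous on $\U$.

\begin{theorem}[Convergence of the costs]\label{thm:gamma}
Assume $(v)$, $(\eta)$, $(\mathcal J)$, $(\mathcal K)$ and $(\mathcal I)$. Then $\G_H$ $\Gamma$-converges to $\G$ on $\Uad$ as $H\to0^+$. If $\Uad$ is relatively compact in $\U$, then also $\sup_{\Uad}|\G_H-\G|\to0$.
\end{theorem}

\begin{proof}
Write $\G_H=\mathcal F_H+\mathcal I$ and $\G=\mathcal F+\mathcal I$, where $\mathcal F_H$ and $\mathcal F$ collect the terms with $\mathcal J$ and $\mathcal K$. If $H_n\to0^+$ and $u_o^n\to u_o$ in $\U$, Theorems~\ref{thm:limit} and~\ref{thm:kr} give
\begin{equation}\label{eq:F}
\mathcal F_{H_n}(u_o^n)\to\mathcal F(u_o),\qquad\mathcal F(u_o^n)\to\mathcal F(u_o).
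\end{equation}
The first limit and $(\mathcal I)$ give $\G(u_o)\le\liminf_n\G_{H_n}(u_o^n)$, and constant sequences give $\G_{H_n}(u_o)\to\G(u_o)$. This is $\Gamma$-convergence.

If uniform convergence failed, $|\mathcal F_{H_n}(u_o^n)-\mathcal F(u_o^n)|$ would stay away from $0$ for some $H_n\to0^+$ and $u_o^n\in\Uad$. Along a convergent subsequence of $u_o^n$, this contradicts \eqref{eq:F}.
\end{proof}

For $0<u_{min}\le u_{max}$ and $L,M>0$, the two settings of \cite{FHN} are the following.
\begin{itemize}
\item[\textbf{(A)}] $\Uad=\{u_o\in\U_L:\tv(u_o)<\infty\}$, where
\[
\U_L\coloneqq\{u_o\in\U:\ u_o\ge u_{min},\ x\mapsto u_o(x)+Lx\text{ is non-decreasing}\}.
\]
The last condition is the bound $\operatorname{Lip}^-u_o\le L$ of \cite{FHN}.
\item[\textbf{(B)}] $\Uad=\{u_o\in\U:\tv(u_o)\le M\}$. In \cite{FHN} the kernel is exponential in this case; we allow any kernel satisfying $(\eta)$.
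\end{itemize}
The set in (B) and the set $\U_L$ are compact. This follows from Helly's theorem, applied to $u_o$ and to $u_o+Lx$ respectively, because the constraints pass to pointwise limits. The set in (A) is therefore relatively compact.

\begin{theorem}[Convergence of minimizers]\label{thm:main}
Assume $(v)$, $(\eta)$, $(\mathcal J)$, $(\mathcal K)$ and $(\mathcal I)$. Let $\Uad$ be as in \textup{(A)} or \textup{(B)}, or any other nonempty relatively compact subset of $\U$. Let $H_n\to0^+$ and let $u_o^n$ minimize $\G_{H_n}$ in $\Uad$. Then $\{u_o^n\}_n$ has a subsequence converging in $\Lloc(\R)$, and the limit $u_o$ of any such subsequence satisfies
\begin{equation}\label{eq:main}
\G(u_o)\le\inf_{\Uad}\G=\lim_{n\to\infty}\G_{H_n}(u_o^n).
\end{equation}
If $u_o\in\Uad$, then $u_o$ minimizes $\G$ in $\Uad$ and $\G(u_o)=\lim_n\G_{H_n}(u_o^n)$.

The condition $u_o\in\Uad$ always holds when $\Uad$ is compact, in particular in \textup{(B)} and for $\Uad=\U_L$. In \textup{(A)} it holds if and only if $\tv(u_o)<\infty$.
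\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gamma}, $e_n\coloneqq\sup_{\Uad}|\G_{H_n}-\G|\to0$. By minimality,
\[
\inf_{\Uad}\G\le\G(u_o^n)\le\G_{H_n}(u_o^n)+e_n\le\inf_{\Uad}\G+2e_n .
\]
Thus both $\G(u_o^n)$ and $\G_{H_n}(u_o^n)$ tend to $\inf_{\Uad}\G$. Relative compactness provides a convergent subsequence, and the lower semi-continuity of $\G$ gives \eqref{eq:main}. If $u_o\in\Uad$, equality must hold in \eqref{eq:main}. Finally, in (A) we have $u_o\in\U_L$, because $\U_L$ is closed.
\end{proof}

In (A), inequality \eqref{eq:main} forces $\tv(u_o)<\infty$ when, for instance, $\mathcal I=\tv$. For general costs this can fail.

\begin{example}\label{ex:A}
Let $u_{min}<u_{max}$ and $0<a\le\min\{L,(u_{max}-u_{min})/2\}$. The functions
\[
u_o^n(x)=u_{min}+a(1-\cos x)\,\chi_{[-2\pi n,2\pi n]}(x)
\]
belong to the set $\Uad$ of (A). They converge in $\Lloc(\R)$ to $u_{min}+a(1-\cos x)$, which has infinite total variation. If $\mathcal J=\mathcal K=\mathcal I=0$, each $u_o^n$ minimizes $\G_{H_n}$, and yet no subsequence has a limit in $\Uad$. So in case (A) the compactness asserted in \cite[Lemma 3.4]{FHN} fails, and the membership $u_o\in\Uad$ asserted in \cite[Theorem 3.7]{FHN} can fail too. Both statements hold as written once $\Uad$ is replaced by $\U_L$.
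\end{example}

\section{Conclusion}

Under $(v)$ and $(\eta)$, Lemma~\ref{lem:kato} gives both the convergence of $u_H*\eta_H$ to the entropy solution and the damping of $u_H-u_H*\eta_H$. The convergence of minimizers follows, with the correction in setting (A) that Example~\ref{ex:A} requires. The bounds $L$ and $M$ serve only to extract a convergent subsequence of controls. The lower bound $u_{min}$, the concavity of $v$ and the exponential form of the kernel play no role. We have not revisited the separate discrete result of \cite{FHN}, which rests on their observation that the local and nonlocal schemes coincide once $H\le\Delta x$.

\end{document}
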